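# Optimal regret under source conditions for online learning with kernels, and the price of sequentially revealed features

Claude

*Autonomous unpublished manuscript*

**Abstract.** With i.i.d. data, the optimal rates of kernel regression are governed by a capacity exponent $\gamma$ and a source exponent $r$. For adversarial data, the existing theory covers the RKHS ball, which is the case $r=1/2$. We determine the minimax regret, up to logarithmic factors, for all $r>0$, both when the features are known beforehand and when they are revealed sequentially. The source condition refers to the final kernel matrix, which a sequential learner does not see in advance.

1. For $r\le 1/2$ there is no gap between the two settings, for any kernel and on any input sequence.
2. For Matérn and other low-dimensional kernels, a polynomial-time sequential forecaster attains the statistical rate $n^{\gamma/(2r+\gamma)}$ for $\gamma/2\le r\le1$. Beyond $r=1$ every sequential algorithm saturates, while the regret with known features keeps improving. For general kernels a gap can open at $r=1/2$, and we compute its size.
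3. For the Gaussian kernel in dimension $d\ge2$, under logarithmic source conditions, sequentially revealed features cost exactly one dimension.

## 1 Introduction

Statistical kernel regression has a sharp theory built on two exponents. The capacity $\gamma\in(0,1)$ measures the decay of the spectrum. The source exponent $r$ measures how well the target aligns with the leading eigenfunctions. The classical excess risk $n^{-2r/(2r+\gamma)}$ corresponds to a cumulative excess loss $n^{\gamma/(2r+\gamma)}$. This paper asks how much of that theory survives when the data are arbitrary.

In round $t=1,\dots,n$, a learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and then observes $y_t\in[-1,1]$. Its regret against a function $f$ is
$$R_n(f)=\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n(y_t-f(x_t))^2 .$$
This is the setting of *sequentially revealed features*. With *beforehand known features*, the learner receives $x_1,\dots,x_n$ before the first round.

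Jézéquel, Gaillard and Rudi [1] obtain the rate $n^{\gamma/(1+\gamma)}$ for $r=1/2$ at reduced computational cost. Their guarantees are better with known features, and they ask whether the two settings really differ. We show that the answer depends on the source exponent.

**Previous work.** For i.i.d. data, optimal rates under source conditions are established in [4, 5, 6]. Ridge regression stops improving at $r=1$ [7], but other spectral methods do not [5].

For adversarial data, minimax rates are known for comparator classes fixed in advance [8], including Sobolev and Besov balls [9, 10]. A source condition instead defines a class that depends on the whole input sequence. After spectral truncation of the comparator, the bound of [1] gives the exponent $\frac{\gamma(1-r)}{r+\gamma(1-r)}$ for $r<1/2$ and $\frac{\gamma}{1+\gamma}$ for $r\ge1/2$. For Matérn kernels, our results improve this polynomially at every $r\neq1/2$.

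The two feature settings are known to differ for isotonic regression [14]. They have also been studied for linear regression with unrestricted comparators [11, 12], which is formally the case $r=0$. On the computational side, [15, 16] give other online Nyström methods.

**Contributions and outline of the paper.** Table 1 summarizes the rates. Section 2 treats known features by standard arguments, and Section 3 contains the new results.

- Section 3.1 shows that a forecaster with a spectral penalty matches the known-feature regret for $r\le1/2$.
- Section 3.2 gives its Nyström version. At $r=1/2$ it achieves sequentially the trade-off that [1] proves only for known features.
- Sections 3.3 and 3.4 treat $r>1/2$. Saturation, which in statistics is a defect of one estimator, becomes a limit on all algorithms.
- Section 3.5 treats the Gaussian kernel.

| Kernel | Source condition | Known features | Sequential features |
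|---|---|---|---|
| Any | $r<\gamma/2$ | $1-\frac r\gamma$ | $1-\frac r\gamma$ |
| Any | $\gamma/2\le r\le1/2$ | $\frac{\gamma}{2r+\gamma}$ | $\frac{\gamma}{2r+\gamma}$ |
| Low-dimensional, e.g. Matérn | $r\ge1/2$ | $\frac{\gamma}{2r+\gamma}$ | $\frac{\gamma}{2(r\wedge1)+\gamma}$ |
| Sup-norm entropy exponent $b$ | $r\ge1/2$ | $\frac{\gamma}{2r+\gamma}$ | $\frac{\gamma}{1+\gamma+2\gamma b((2r-1)\wedge1)}$ |
| Gaussian, $d\ge2$ | logarithmic, order $s\ge\frac{d+1}2$ | $\frac{d}{2s+d}$ | $\frac{d+1}{2s+d+1}$ |

*Table 1: Exponent of $n$ in the minimax regret. Rows 1, 2 and 4 are worst cases over kernels. Rows 3 and 5 hold for each kernel covered by Corollary 7 and Theorem 9.*

All our forecasters run in polynomial time, except the one for row 4. We leave open the Gaussian kernel in dimension one.

**Notations.** The constants $c,C>0$ may change from line to line. They may depend on the kernel and on the parameters in the assumptions, but not on $n$. The symbol $\asymp$ hides such constants, while $\lesssim$ and $\approx$ also hide powers of $\log n$. Rate statements are for $n$ large enough. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $\|f\|_\Lambda^2=\langle f,\Lambda f\rangle$, and $A^+$ for the pseudo-inverse.

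## 2 Background

**Kernels.** Let $k$ be a positive definite kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi$. Put
$$\phi_t=\phi(x_t),\qquad \mathcal H_t=\mathrm{Span}(\phi_1,\dots,\phi_t),\qquad C_t=\sum_{i\le t}\phi_i\otimes\phi_i,\qquad \Sigma=C_n/n .$$
Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$. Let $1\ge\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $K_n/n$, padded with zeros.

**Kernel-AWV.** The kernel version of the forecaster of Azoury, Warmuth and Vovk [2, 3] satisfies [1, Prop. 1]
$$R_n(f)\le\lambda\|f\|^2+\sum_j\log(1+n\sigma_j/\lambda)\qquad\text{for all }f\in\mathcal H.\tag{1}$$

**Source and capacity conditions.** For a nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$, define
$$\mathcal F_\varphi=\{\Sigma^{-1/2}\varphi(\Sigma)g:\ g\in\mathcal H_n,\ \|g\|\le1\}.$$
The value vectors $(f(x_t))_{t\le n}$ of this class form the ellipsoid $\{\sqrt n\,\varphi(K_n/n)v:\|v\|\le1\}$. For $\varphi(\sigma)=\sigma^r$ we write $\mathcal F_r$. This is the usual source condition for the empirical distribution of the inputs. The classes $\mathcal F_r$ decrease with $r$, and competing with $\mathcal F_{1/2}$ is the same as competing with the unit ball of $\mathcal H$.

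An input sequence satisfies the *capacity condition* if
$$\sigma_j\le Qj^{-1/\gamma}\qquad\text{for all }j\ge1.\tag{2}$$
Up to constants, this is the condition $d_{\rm eff}(\lambda)\le(n/\lambda)^\gamma$ of [1], where $d_{\rm eff}(\lambda)=\sum_jn\sigma_j/(n\sigma_j+\lambda)$.

We denote by $V_n^{\rm seq}$ and $V_n^{\rm kn}$ the minimax values of $\sup_{f\in\mathcal F_\varphi}R_n(f)$ with sequential and with known features. The worst case is over all labels and all input sequences, restricted to those satisfying (2) when that condition is assumed. Clearly $V_n^{\rm kn}\le V_n^{\rm seq}$. All rates will be expressed through
$$\rho_n(p)=\begin{cases}n^{1/(1+2p)}&\text{if }p\ge1/2,\\ n^{1-p}&\text{if }0<p<1/2.\end{cases}$$

**Optimal regret with beforehand known features.** A learner who knows the inputs also knows the ellipsoid.

**Proposition 1.** *Fix $x_1,\dots,x_n$ and let $w_j=n\varphi(\sigma_j)^2$.*

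*(i) For every $\lambda>0$, a forecaster with known features achieves $\sup_{\mathcal F_\varphi}R_n\le\lambda+\sum_j\log(1+w_j/\lambda)$.*

*(ii) Let $\lambda_*$ solve $\lambda_*=\sum_jw_j/(w_j+\lambda_*)$, with $\lambda_*=0$ if all $w_j$ vanish. If the labels are independent random signs, every forecaster satisfies*
$$\mathbb E\sup_{\mathcal F_\varphi}R_n\ \ge\ \frac{\lambda_*}4\ \ge\ \frac18\max_m\big(m\wedge\sqrt{mw_m}\big).$$

Under (2), part (i) gives $V_n^{\rm kn}\lesssim\rho_n(r/\gamma)$ for every $r>0$.

## 3 Online kernel regression with sequentially revealed features

The natural penalty for $\mathcal F_r$ is $\langle f,\Sigma^{1-2r}f\rangle$, which involves future inputs. We replace it by a running version. Given a function $\psi$, the forecaster *Spectral-AWV* predicts $\hat y_t=\hat f_t(x_t)$, where
$$\hat f_t=\operatorname*{argmin}_{f\in\mathcal H_t}\Big\{\sum_{i<t}(y_i-f(x_i))^2+\langle f,\psi(C_t)f\rangle+f(x_t)^2\Big\}.\tag{3}$$
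Equivalently, $\hat y_t$ is the last entry of $K_t(K_t+\psi(K_t))^+(y_1,\dots,y_{t-1},0)^\top$.

**Theorem 2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and operator monotone, and suppose that $G(u)=\int_0^u\frac{dv}{v+\psi(v)}$ is finite. For every kernel, every data sequence and every $f\in\mathcal H$, Spectral-AWV satisfies*
$$R_n(f)\le\langle f,\psi(C_n)f\rangle+\sum_jG(n\sigma_j).$$

The proof is in Appendix B. It combines the analysis of AWV with time-varying regularizers [18] and the trace argument of AdaGrad [17]. The choice $\psi\equiv\lambda$ gives (1).

### 3.1 Rough comparators: no gap on any sequence

For $0<r\le1/2$, the function $\psi(u)=\lambda(u/n)^{1-2r}$ is operator monotone.

**Corollary 3.** *With this choice of $\psi$, on every data sequence,*
$$\sup_{\mathcal F_r}R_n\le\lambda+\frac1{2r}\sum_j\log\Big(1+\frac{n\sigma_j^{2r}}\lambda\Big).\tag{4}$$
*Aggregating over a grid of $\lambda$ gives one sequential forecaster such that, on every input sequence,*
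$$\sup_{\mathcal F_r}R_n\le\frac{C_0\log(en)}r\,(1+\lambda_*),$$
*where $C_0$ is absolute and $\lambda_*$ is as in Proposition 1. Under (2), $V_n^{\rm seq}\lesssim\rho_n(r/\gamma)$.*

Bound (4) is the known-feature bound of Proposition 1(i), with a factor $1/(2r)$. By Proposition 1(ii), the sequential forecaster is within a logarithmic factor of the best forecaster designed for the very inputs that occur.

### 3.2 Nyström projection

Let $P_1\preceq P_2\preceq\dots$ be orthogonal projections, with $P_t$ available in round $t$, such that
$$\|(I-P_t)C_t^{1/2}\|^2\le\mu\qquad\text{for all }t.\tag{5}$$
For inputs chosen independently of its randomness, the KORS algorithm [15] provides such projections with probability $1-\delta$. It uses at most $9d_{\rm eff}(\mu)\log^2(2n/\delta)$ dictionary points [1, Prop. 5].

We run the forecaster of (4) on the features $P_t\phi_t$. As in [16], and unlike the algorithm PKAWV of [1], past features are not projected again when the dictionary grows.

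**Theorem 4.** *Let $r\le1/2$, assume (5), and suppose $\varepsilon:=\big(\mu(2+\log_2n)^2/n\big)^r\le1$. Then*
$$\sup_{\mathcal F_r}R_n\le4\lambda+\frac1r\sum_j\log\Big(1+\frac{n\sigma_j^{2r}}\lambda\Big)+\frac{n^2\varepsilon^2}{r\lambda}+12n\varepsilon .$$
*Under (2), KORS with $\mu=nm^{-1/\gamma}$ gives, with high probability, a dictionary of size $\lesssim m$ and regret $\lesssim\rho_n(r/\gamma)+nm^{-r/\gamma}$. The memory is $\lesssim m^2$. The time per round is $\lesssim m^2$ if $r=1/2$, and $\lesssim m^3$ otherwise.*

For $r=1/2$ this is the trade-off of [1, Cor. 8], now without advance knowledge of the features. The gap between Corollaries 7 and 8 of [1] is therefore not intrinsic to the problem. For all $r\in(\gamma/2,1/2]$, a dictionary of sublinear size $n^{2\gamma/(2r+\gamma)}$ suffices for the optimal rate.

### 3.3 Smooth comparators in low dimension: saturation at $r=1$

For $r>1/2$ the penalty $u^{1-2r}$ is decreasing, so Theorem 2 does not apply. Indeed, future inputs can make a function smooth after the fact. We use instead a property of $\mathcal F_r$ that does not depend on the inputs. Let $\mathcal D$ be the convex hull of $\{\pm\phi(x):x\in\mathcal X\}$, and put
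$$\theta=(2r-1)\wedge1 .$$
Lemma 11 shows that, for every $\tau>0$, each $f\in\mathcal F_r$ lies within distance $\tau^\theta$ of $\tau^{\theta-1}\mathcal D$. This suggests learning the *centre* of the ridge penalty.

Let $\mathcal X=[0,1]^d$, $m=\lceil n^{\gamma/(2(r\wedge1)+\gamma)}\rceil$ and $\tau=m^{-1/(2\gamma)}$. The forecaster is as follows.

1. Choose a grid $\mathcal Z$ such that every $\phi(x)$ is within $\tau$ of $\phi(\mathcal Z)$.
2. Select $m$ vectors of $\phi(\mathcal Z)$ greedily, each farthest from the span of the previous ones. Let $P$ be the projection onto their span, and let $\Lambda=P+n\tau^2(I-P)$.
3. For each centre $h=\pm\tau^{\theta-1}(I-P)\phi(z)$, $z\in\mathcal Z$, run Kernel-AWV with the penalty $\|f-h\|_\Lambda^2$.
4. Combine these predictions with the Prod algorithm [20] on linearized losses, and clip to $[-1,1]$. Appendix E.1 specifies this step.

**Theorem 5.** *Let $k$ be Hölder continuous on $[0,1]^d\times[0,1]^d$, and let (2) hold for all finite input sequences. For every $r\ge1/2$, this forecaster runs in time polynomial in $n$ and satisfies*
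$$\sup_{\mathcal F_r}R_n\le C\,n^{\frac{\gamma}{2(r\wedge1)+\gamma}}\log n .$$

The rate stops improving at $r=1$, and the next result shows that no algorithm avoids this. Let $\bar\sigma_j$ be the supremum of $\sigma_j$ over all finite input sequences.

**Theorem 6.** *Let $\mathcal X$ be arbitrary and suppose $k\ge\kappa_0>0$. For every $r>0$ and every even $m\le n/2$,*
$$V_n^{\rm seq}\ge c\,\big(m\wedge n\bar\sigma_{4m}^2\big)-1,$$
*where $c$ depends only on $\kappa_0$ and $r$. The bound already holds for comparators that are multiples of the leading eigenfunction of $\Sigma$.*

With known features, such comparators form a one-dimensional problem, whose regret is $O(\log n)$. Together, the preceding results give the following description.

**Corollary 7.** *Let $k$ be Hölder continuous and strictly positive on $[0,1]^d\times[0,1]^d$, with $\bar\sigma_j\asymp j^{-1/\gamma}$. For every $r>0$,*
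$$V_n^{\rm kn}\approx\rho_n\Big(\frac r\gamma\Big),\qquad V_n^{\rm seq}\approx\rho_n\Big(\frac{r\wedge1}\gamma\Big),$$
*and both rates are attained in polynomial time.*

This covers the Matérn kernels. Their RKHS is a Sobolev space of order $\beta>d/2$, for which $\bar\sigma_j\asymp j^{-2\beta/d}$ [24].

### 3.4 Smooth comparators for general kernels

On an arbitrary input space, the capacity exponent no longer determines the sequential rate. Let $0\le b\le1/(2\gamma)$, and assume that, for every $m\ge1$,
$$\text{the unit ball of }\mathcal H\text{ is covered by at most }e^m\text{ sup-norm balls of radius }Qm^{-b}.\tag{6}$$
Every kernel satisfies (6) with $b=0$ and $Q=1$. Matérn kernels satisfy it with $b=1/(2\gamma)$ [24].

**Theorem 8.** *Let $r\ge1/2$ and $p=\frac1{2\gamma}+\theta b$.*

*(i) Under (2) and (6), $V_n^{\rm seq}\le C\rho_n(p)$.*

*(ii) For each $\gamma$ and $b$, there are a constant $Q$ and a kernel satisfying (6) such that, under (2), $V_n^{\rm seq}\ge c\rho_n(p)$ for every $r\ge1/2$. If $b\ge\frac1{2\gamma}-\frac12$, this kernel satisfies (2) on every input sequence.*

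Thus, whenever $b<1/(2\gamma)$, a polynomial gap can occur at every $r>1/2$. Under the capacity condition alone ($b=0$), smoothness beyond $r=1/2$ is useless to a sequential learner.

### 3.5 The Gaussian kernel: one extra dimension

Let $k(x,x')=e^{-\|x-x'\|^2/2}$ on $[0,1]^d$. Its eigenvalues decay faster than any power. Polynomial rates then correspond to logarithmic source conditions [25],
$$\varphi(\sigma)=\log^{-s}(e/\sigma),\qquad s>0 .$$

**Theorem 9.** *For every $d\ge2$ and $s>0$,*
$$V_n^{\rm kn}\approx\rho_n\Big(\frac sd\Big),\qquad V_n^{\rm seq}\approx\rho_n\Big(\frac s{d+1}\Big).$$
*The sequential rate is attained by Spectral-AWV.*

In [1], the regret bound $(\log n)^{d+1}$ has one more power than the effective dimension $(\log n)^d$. Theorem 9 shows that, for rough comparators, this extra power changes the polynomial rate and cannot be removed by any sequential algorithm.

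## References

[1] R. Jézéquel, P. Gaillard, A. Rudi. Efficient online learning with kernels for adversarial large scale problems. NeurIPS, 2019. arXiv:1902.09917.

[2] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[3] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[4] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

[5] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.

[6] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

[7] Y. Li, H. Zhang, Q. Lin. On the saturation effect of kernel ridge regression. ICLR, 2023.

[8] A. Rakhlin, K. Sridharan. Online nonparametric regression. COLT, 2014.

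[9] O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz, A. Rudi. Online nonparametric regression with Sobolev kernels. Preprint, 2021.

[10] P. Liautaud, P. Gaillard, O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. 2025.

[11] P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. ALT, 2019.

[12] F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[13] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[14] W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. COLT, 2016.

[15] D. Calandriello, A. Lazaric, M. Valko. Efficient second-order online kernel learning with adaptive embedding. NeurIPS, 2017.

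[16] J. Li, S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. ICML, 2023.

[17] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[18] F. Orabona, K. Crammer, N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 2015.

[19] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[20] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[21] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

[22] S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. *Annals of Mathematics*, 2004.

[23] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.

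[24] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

[25] T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, 2000.

[26] R. Bhatia. *Matrix Analysis*. Springer, 1997.

---

# Supplementary material

Appendix A collects notation and quoted results. Appendix B proves the general regret bound. Appendices C to G contain the remaining proofs, in the order of the statements.

## A Notations and relevant equations

Let $Y=(y_1,\dots,y_n)^\top$, and let $S:\mathcal H\to\mathbb R^n$ be given by $Sf=(f(x_t))_t$. Then $S^*S=n\Sigma$ and $SS^*=K_n$.

Comparison with an integral shows that, for $\lambda\ge\rho_n(p)$,
$$\sum_{j\le n}\log\big(1+Cnj^{-2p}/\lambda\big)\le C'\rho_n(p),\tag{7}$$
with an extra factor $\log n$ when $p=1/2$. For $p\le1/2$, use $\log(1+u)\le u$ first. Similarly, (2) implies
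$$\log\det(I+K_n/\lambda)\le Cm\qquad\text{for }\lambda=nm^{-1/\gamma}.\tag{8}$$
Put $m_n(p)=n^{1/(1+2p)}$ for $p\ge1/2$, and $m_n(p)=n$ otherwise. Then
$$m\wedge\big(\sqrt n\,m^{1/2-p}\big)\asymp\rho_n(p)\qquad\text{whenever }m\asymp m_n(p).\tag{9}$$

We use the following known results.

- **Matrix functions [26].** The maps $u\mapsto u^\alpha$ for $0\le\alpha\le1$ and $u\mapsto ua/(u+a)$ for $a>0$ are operator monotone. If $G$ is concave, then $X\mapsto\operatorname{Tr}G(X)$ is concave.
- **Exponential weights [19, Sec. 3.3].** Any $N$ forecasters, clipped to $[-1,1]$, can be aggregated at an additional cumulative square loss of at most $8\log N$.
- **Prod [20].** Suppose $N$ experts have losses with $\eta|\ell_{t,h}|\le1/2$. The weights $\pi_{t,h}\propto\prod_{i<t}(1-\eta\ell_{i,h})$ have regret at most $\eta^{-1}\log N+\eta\sum_t\ell_{t,h}^2$ against each expert $h$.
- **Restricted invertibility [21].** If $v_1,\dots,v_N\in\mathbb R^{4m}$ satisfy $\sum_iv_iv_i^\top=I$, then some $m$ of them have Gram matrix $\succeq(m/N)I$.
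- **Duality of entropy [22].** There are absolute constants $\alpha_0,\beta_0$ such that $\log\mathcal N(T,B)\le\beta_0\log\mathcal N(B,\alpha_0^{-1}T^\circ)$ for every symmetric convex body $T$ in a Euclidean space. Here $B$ is the unit ball, $T^\circ$ is the polar, and $\mathcal N(U,W)$ is the number of translates of $W$ needed to cover $U$.
- **Khintchine's inequality.** A sum of $q$ independent signs has expected absolute value at least $\sqrt{q/2}$.

In all lower bounds, the data are drawn independently of the forecaster's predictions. The bounds therefore also hold in expectation for randomized forecasters.

## B Main lemma and proof of Theorem 2

**Lemma 10.** *Let $0\preceq\Lambda_0\preceq\dots\preceq\Lambda_n$, each a multiple of the identity plus a finite-rank operator, and let $h\in\mathcal H$. Put $A_t=C_t+\Lambda_t$ and $b_t=\Lambda_0h+\sum_{i\le t}y_i\phi_i$. The predictions $\hat y_t=\langle\phi_t,A_t^+b_{t-1}\rangle$ satisfy, for all $f\in\mathcal H$,*
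$$R_n(f)\le\|f-h\|_{\Lambda_0}^2+\langle f,(\Lambda_n-\Lambda_0)f\rangle+\sum_{t=1}^n\langle\phi_t,A_t^+\phi_t\rangle .$$

*Proof.* Since $A_t\succeq C_t+\Lambda_0$, the vectors $b_{t-1}$, $b_t$ and $\phi_t$ lie in the range of $A_t$. Define
$$\Phi_t=\langle b_t,A_t^+b_t\rangle=\max_f\{2\langle f,b_t\rangle-\langle f,A_tf\rangle\}.$$
Let $\hat f_t=A_t^+b_{t-1}$. From $A_t\succeq A_{t-1}+\phi_t\otimes\phi_t$ we get
$$\langle b_{t-1},A_t^+b_{t-1}\rangle=2\langle\hat f_t,b_{t-1}\rangle-\langle\hat f_t,A_t\hat f_t\rangle\le\Phi_{t-1}-\hat y_t^2 .$$
Expanding $b_t=b_{t-1}+y_t\phi_t$ in $\Phi_t$ and using $y_t^2\le1$ gives
$$\hat y_t^2-2y_t\hat y_t\le\Phi_{t-1}-\Phi_t+\langle\phi_t,A_t^+\phi_t\rangle .$$
Sum over $t$. The claim follows from $\Phi_0=\|h\|_{\Lambda_0}^2$ and
$$-\Phi_n\le\sum_t\big(f(x_t)^2-2y_tf(x_t)\big)+\langle f,\Lambda_nf\rangle-2\langle f,\Lambda_0h\rangle .\qquad\square$$

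**Proof of Theorem 2.** The operators $\Lambda_t=\psi(C_t)$ increase with $t$ by operator monotonicity. With $h=0$, the predictions of Lemma 10 are those of (3).

The function $G$ is concave with $G(0)=0$. On $\mathcal H_t$ the operator $C_t$ is positive definite, and the gradient of $\operatorname{Tr}G$ at $C_t$ is $G'(C_t)=A_t^{-1}$. By concavity,
$$\langle\phi_t,A_t^+\phi_t\rangle=\operatorname{Tr}\big(G'(C_t)(C_t-C_{t-1})\big)\le\operatorname{Tr}G(C_t)-\operatorname{Tr}G(C_{t-1}).$$
These differences sum to $\sum_jG(n\sigma_j)$. $\square$

We also need the case of a constant invertible $\Lambda_t=\Lambda$, which is Kernel-AWV with penalty $\|f-h\|_\Lambda^2$. Apply the last display to the features $\Lambda^{-1/2}\phi_t$ with $\psi\equiv1$. Lemma 10 then gives
$$R_n(f)\le\|f-h\|_\Lambda^2+\log\det(I+S\Lambda^{-1}S^*).\tag{10}$$

## C Proofs of Section 2 (known features)

**Proof of Proposition 1.** Let $W=\sqrt n\,\varphi(K_n/n)$. Part (i) is (1) for the linear kernel, with the rows of $W$ as inputs.

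For (ii), assume $\lambda_*>0$. Put $M=W^2(W^2+\lambda_*I)^{-1}$, $Z=Y^\top MY$ and $v=W(W^2+\lambda_*I)^{-1}Y$. Then
$$\langle Y,Wv\rangle=Z=\|Wv\|^2+\lambda_*\|v\|^2 .$$
With $\alpha=1\wedge\sqrt{\lambda_*/Z}$ we have $\|\alpha v\|\le1$, and
$$n-\|Y-\alpha Wv\|^2\ge(2\alpha-\alpha^2)Z\ge Z\wedge\lambda_*\ge Z-\frac{Z^2}{4\lambda_*}.$$
For random signs, $\mathbb EZ=\operatorname{Tr}M=\lambda_*$ and $\mathbb EZ^2\le(\operatorname{Tr}M)^2+2\operatorname{Tr}M^2\le3\lambda_*^2$. Every forecaster has expected loss at least $n$, so its expected regret is at least $\lambda_*/4$.

Finally, $\lambda_*\ge mw_m/(w_m+\lambda_*)\ge\frac m2(1\wedge w_m/\lambda_*)$. Hence $\lambda_*\ge\frac12(m\wedge\sqrt{mw_m})$. $\square$

## D Proofs of Sections 3.1 and 3.2 (rough comparators)

### D.1 Proof of Corollary 3

Differentiation shows that $G(u)=\frac1{2r}\log(1+n(u/n)^{2r}/\lambda)$. For $f\in\mathcal F_r$ we have $\langle f,\psi(C_n)f\rangle=\lambda\langle f,\Sigma^{1-2r}f\rangle\le\lambda$. This proves (4), and (7) gives the rate.

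Now aggregate over $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, at a cost of at most $8\log(2+\log_2n)$. Since $\lambda_*\le n$, one of these values lies in $[\lambda_*\vee1,\,2(\lambda_*\vee1)]$. For that value, the inequalities $w_j\le n$ and $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ give
$$\sum_j\log(1+w_j/\lambda)\le\log(e+en)\sum_j\frac{w_j}{w_j+\lambda}\le\log(e+en)\,\lambda_* .\qquad\square$$

### D.2 Proof of Theorem 4

Let $\tilde S$ and $\tilde\Sigma$ be the analogues of $S$ and $\Sigma$ for the features $P_t\phi_t$. Put $\nu=\mu(2+\log_2n)^2/n$, so that $\varepsilon=\nu^r$.

**Step 1: $\|S-\tilde S\|^2\le n\nu$.** We use the dyadic argument of Rademacher and Menshov. Let $P_{n+1}=I$ and $\Delta_J=\sum_{u\in J}(P_{u+1}-P_u)$. Then $[(S-\tilde S)f]_t=\langle\Delta_{[t,n]}f,\phi_t\rangle$.

Partition $\{(t,u):1\le t\le u\le n\}$ into rectangles $J'\times J$ as follows. One family consists of the diagonal singletons. For each dyadic length, another family consists of the products of the left and right halves of the dyadic intervals of that length, intersected with $[1,n]^2$. There are at most $2+\log_2n$ families.

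In each rectangle, $u_0=\min J\ge\max J'$ and $\Delta_J=(I-P_{u_0})\Delta_J$. So (5) gives
$$\sum_{t\in J'}\langle\Delta_Jf,\phi_t\rangle^2\le\mu\|\Delta_Jf\|^2 .$$
Within a family, the sets $J'$ are disjoint and the projections $\Delta_J$ are mutually orthogonal. Each family thus contributes a vector of norm at most $\sqrt\mu\|f\|$. The triangle inequality concludes this step.

**Step 2: the comparator.** For $f\in\mathcal F_r$, let $\bar f$ be its projection onto the eigenspaces of $\Sigma$ with eigenvalue at least $\nu$. Then $\|\bar f\|\le\nu^{r-1/2}$ and $\|S(f-\bar f)\|\le\sqrt n\,\varepsilon$. By Step 1, $\|Sf-\tilde S\bar f\|\le2\sqrt n\,\varepsilon$. Since $\|Y-Sf\|\le2\sqrt n$,
$$\|Y-\tilde S\bar f\|^2\le\|Y-Sf\|^2+12n\varepsilon .$$

**Step 3: the regret.** Step 1 gives $\tilde\Sigma\preceq2\Sigma+2\nu I$. By operator monotonicity,
$$\langle\bar f,\tilde\Sigma^{1-2r}\bar f\rangle\le\langle\bar f,(2\Sigma+2\nu I)^{1-2r}\bar f\rangle\le4 .$$
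The operator $\tilde\Sigma$ has at most $n$ nonzero eigenvalues, and they satisfy $\tilde\sigma_j^{2r}\le2\sigma_j^{2r}+2\varepsilon^2$. Apply Theorem 2 to the projected features and to $\bar f$. The inequality $\log(1+2u+2v)\le2\log(1+u)+2v$ then gives the stated bound.

Under (2), $d_{\rm eff}(nm^{-1/\gamma})\le Cm$. The choice $\lambda=\rho_n(r/\gamma)+n\varepsilon$ gives the rate.

For the implementation, use the Gram–Schmidt basis of the dictionary. When it grows, the stored covariance matrix and label vector are padded with zeros. Each round needs a rank-one update of an inverse if $r=1/2$, and an eigendecomposition otherwise. $\square$

## E Proofs of Section 3.3 (saturation)

**Lemma 11.** *For $r\ge1/2$ and $\tau>0$, every $f\in\mathcal F_r$ is within distance $\tau^\theta$ of $\tau^{\theta-1}\mathcal D$.*

*Proof.* If $\|g\|\le1$, the polar decomposition of $S$ gives $\Sigma^{1/2}g=n^{-1/2}\sum_tv_t\phi_t$ with $\|v\|_2\le1$. Since $\|v\|_1\le\sqrt n$, this vector belongs to $\mathcal D$.

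As $\mathcal F_r\subset\mathcal F_{r\wedge1}$, we can write $f=\Sigma^{\theta/2}g$ with $\|g\|\le1$. The component of $f$ on eigenvalues below $\tau^2$ has norm at most $\tau^\theta$. The other component equals $\Sigma^{1/2}g'$ with $\|g'\|\le\tau^{\theta-1}$. $\square$

### E.1 Proof of Theorem 5

Put $\lambda=n\tau^2$. The choice of $m$ ensures $\lambda\tau^{2\theta}\le m$. By Hölder continuity, $|\mathcal Z|$ can be taken polynomial in $n$. All computations take place in the span of $\phi(\mathcal Z)$ and the observed features, so the running time is polynomial.

**Step 1: size of the centres.** Let $\epsilon=\max_{z\in\mathcal Z}\|(I-P)\phi(z)\|$. Each greedy distance is at least $\epsilon$, and the product of their squares is the Gram determinant of the selected points. By (2) for these $m$ points,
$$\epsilon^{2m}\le\prod_{j\le m}mQj^{-1/\gamma}.$$
Hence $\epsilon^2\le Cm\tau^2$. Every centre therefore satisfies $\|h\|_\Lambda\le\sqrt\lambda\,\tau^{\theta-1}\epsilon\le D$, where $D:=Cm$.

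**Step 2: learning the centre.** With $A_t=C_t+\Lambda$, the forecaster with centre $h$ predicts
$$\hat y_t^h=\hat y_t^0+a_t(h),\qquad a_t(h)=\langle\phi_t,A_t^{-1}\Lambda h\rangle .$$
The Sherman–Morrison formula gives $A_t^{-1}(\phi_t\otimes\phi_t)A_t^{-1}\preceq A_{t-1}^{-1}-A_t^{-1}$. Summing over $t$,
$$\sum_ta_t(h)^2\le\|h\|_\Lambda^2\le D^2 .\tag{11}$$

Let $H_t(u)=(u-y_t)^2$ on $[-1,1]$, extended by its tangent lines outside this interval. This function is convex and 4-Lipschitz, and
$$(\mathrm{clip}(u)-y_t)^2\le H_t(u)\le(u-y_t)^2 .$$
The forecaster predicts $\mathrm{clip}(u_t)$, where $u_t=\sum_h\pi_{t,h}\hat y_t^h$. The weights are those of Prod with $\eta=1/(8D)$ and losses $\ell_{t,h}=H_t'(u_t)a_t(h)$.

By (11), $\eta|\ell_{t,h}|\le1/2$, and the regret of Prod is at most $8D\log(2|\mathcal Z|)+2D$. Since $H_t$ is convex and $a_t$ is linear, the same quantity bounds $\sum_t\big(H_t(u_t)-H_t(\hat y_t^h)\big)$ for every $h$ in the convex hull of the centres. By (10), for each such $h$,
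$$R_n(f)\le\|f-h\|_\Lambda^2+\log\det(I+S\Lambda^{-1}S^*)+Cm\log n .$$

**Step 3: conclusion.** Let $f\in\mathcal F_r$. By Lemma 11 and the choice of $\mathcal Z$, some $h_0$ in the convex hull of $\pm\tau^{\theta-1}\phi(\mathcal Z)$ satisfies $\|f-h_0\|\le2\tau^\theta$. For $h=(I-P)h_0$,
$$\|f-h\|_\Lambda^2=\|Pf\|^2+\lambda\|(I-P)(f-h_0)\|^2\le1+4m .$$
Moreover $S\Lambda^{-1}S^*\preceq SPS^*+K_n/\lambda$, and $SPS^*$ has rank at most $m$ and norm at most $n$. By subadditivity of $X\mapsto\log\det(I+X)$ and (8), the determinant term is at most $m\log(1+n)+Cm$. $\square$

### E.2 Two lemmas for the lower bounds

**Lemma 12.** *For each $m$, there are points $z_1,\dots,z_m$ whose kernel matrix is $\succeq\frac12m\bar\sigma_{4m}I$.*

*Proof.* Assume $\bar\sigma_{4m}>0$. Take a sequence, of some length $N$, with $\sigma_{4m}\ge\bar\sigma_{4m}/2$. Let the columns of $U$ be the $4m$ leading eigenvectors of its kernel matrix $K_N$. Then $K_N\succeq N\sigma_{4m}UU^\top$. Apply restricted invertibility to the rows of $U$ and take the corresponding principal submatrix. $\square$

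The next lemma is a form of the lower bound of Haussler and Opper [23].

**Lemma 13.** *Fix $x_1,\dots,x_T$. Let $f_1,\dots,f_N$ take values in $[-\frac12,\frac12]$, with $\sum_t(f_a(x_t)-f_{a'}(x_t))^2\ge\Delta^2$ for $a\ne a'$. Draw $a$ uniformly, and then independent labels $y_t\in\{\pm1\}$ with means $f_a(x_t)$. Every forecaster satisfies*
$$\mathbb ER_T(f_a)\ge\tfrac34\big(\log N\wedge\tfrac{\Delta^2}8\big)-1 .$$

*Proof.* The expected regret equals $\sum_t\mathbb E(\hat y_t-f_a(x_t))^2$, so we may assume $|\hat y_t|\le1/2$. The Kullback–Leibler divergence between signs with means $u$ and $v\in[-\frac12,\frac12]$ is at most $\frac43(u-v)^2$.

Let $p_a$ be the law of the labels given $a$. Let $\hat p$ be the law under which $y_t$ has conditional mean $\hat y_t$. By the chain rule,
$$\tfrac43\,\mathbb ER_T(f_a)\ge\mathbb E_a\mathrm{KL}(p_a\|\hat p)\ge I(a;Y).$$
Apply Gibbs' inequality with the posterior guess proportional to $\sqrt{p_a(Y)}$, and then Jensen's inequality:
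$$I(a;Y)\ge-\mathbb E\log\frac1N\sum_{a'}\sqrt{\frac{p_{a'}(Y)}{p_a(Y)}}\ge-\mathbb E_a\log\frac1N\sum_{a'}\sum_y\sqrt{p_a(y)p_{a'}(y)} .$$
For a single sign, the affinity $\sum_y\sqrt{p(y)p'(y)}$ is at most $\sqrt{1-(u-v)^2/4}\le e^{-(u-v)^2/8}$. Hence $I(a;Y)\ge-\log(N^{-1}+e^{-\Delta^2/8})$. $\square$

### E.3 Proof of Theorem 6

Take the points of Lemma 12, with kernel matrix $K\succeq m\eta I$ and $\eta=\bar\sigma_{4m}/2$. We may assume $\eta>0$. Let $q=\lfloor2n/(3m)\rfloor$, so that $q\ge1$ and $qm\ge n/3$. Fix $e_i\in\{0,1,2\}$ with $\sum_ie_i=n-3qm/2$.

Group the indices in pairs, and consider subsets containing one index from each pair. By the Varshamov–Gilbert bound, there is a family of at least $e^{m/16}$ such subsets with $|A\setminus A'|=|A'\setminus A|\ge m/8$ for $A\ne A'$.

The input sequence associated with $A$ has two phases. The first phase shows each $z_i$ exactly $q$ times, in a fixed order. The second phase completes the multiplicity of $z_i$ to
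$$n_i^A=q+q\mathbf 1_{i\in A}+e_i .$$

**Step 1: the leading eigenfunction.** The matrix $\mathrm{diag}(n_i^A/n)K$ has positive entries. By the Perron–Frobenius theorem, $\Sigma$ has a leading unit eigenfunction $h_A=\sum_i\nu_i^A\phi(z_i)$ with $\nu_i^A>0$ and
$$\sigma_1^A\,\nu_i^A=\frac{n_i^A}n\,h_A(z_i).\tag{12}$$
Since $k\ge\kappa_0$, we have $\kappa_0\le\sigma_1^A\le1$. Also $\sum_i\nu_i^A\ge\|h_A\|=1$, so $\kappa_0\le h_A(z_i)\le1$. Then (12) gives $m\nu_i^A\ge\kappa_0/3$.

The function $f_A=\frac12\kappa_0^rh_A$ belongs to the class $\mathcal F_r$ of this input sequence, and it is bounded by $1/2$.

**Step 2: separation.** For $A\ne A'$, let $\zeta^2=\sum_i(h_A(z_i)-h_{A'}(z_i))^2$. The value vector of $h_A$ is $K\nu^A$, so $\|m\nu^A-m\nu^{A'}\|\le\zeta/\eta$.

Take logarithms in (12), and use the lower bounds of Step 1. For some real $\ell$,
$$\Big(\sum_i\big(\log(n_i^A/n_i^{A'})-\ell\big)^2\Big)^{1/2}\le\frac{3\zeta}{\kappa_0\eta}+\frac\zeta{\kappa_0}\le\frac{4\zeta}{\kappa_0\eta}.$$
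The logarithm is at least $\log\frac43$ on $A\setminus A'$ and at most $-\log\frac43$ on $A'\setminus A$. Whatever the sign of $\ell$, the left side is therefore at least $\sqrt{m/8}\,\log\frac43\ge\sqrt m/10$.

Thus $\zeta\ge\kappa_0\eta\sqrt m/40$. On the first phase, the functions $f_A$ are separated with $\Delta^2\ge cn\eta^2$.

**Step 3: conclusion.** Draw $A$ uniformly. Use the labels of Lemma 13 in the first phase, whose inputs carry no information about $A$. In the second phase use $y_t=f_A(x_t)$, so these rounds add a nonnegative amount to the regret. Lemma 13 gives the claim. $\square$

### E.4 Proof of Corollary 7

The upper bounds follow from Proposition 1(i), Corollary 3 and Theorem 5.

For the lower bounds, take $m\le n$ with $m\asymp m_n(r/\gamma)$. Show each point of Lemma 12 at least $\lfloor n/m\rfloor$ times. Then $\sigma_m\ge\bar\sigma_{4m}/4\ge cm^{-1/\gamma}$. Proposition 1(ii) and (9) give $V_n^{\rm seq}\ge V_n^{\rm kn}\ge c\rho_n(r/\gamma)$.

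For $r>1$, apply Theorem 6 with an even $m\asymp n^{\gamma/(2+\gamma)}$. $\square$

## F Proofs of Section 3.4 (general kernels)

### F.1 Proof of Theorem 8(i)

Let $T$ be the symmetric convex hull of finitely many features, viewed inside their span. Its polar is the unit ball of the sup norm on the corresponding inputs. By (6) and duality of entropy, $T$ is covered by at most $e^{\beta_0m}$ balls of $\mathcal H$ with radius $\alpha_0Qm^{-b}$.

Every finite subset of $\mathcal D$ lies in such a set $T$. A maximal separated subset of $\mathcal D$ is therefore a $\tau$-net with at most $e^{\beta_0m}$ points, where $\tau=2\alpha_0Qm^{-b}$.

Multiply this net by $\tau^{\theta-1}$ to obtain a set of centres. By Lemma 11, for every input sequence, each $f\in\mathcal F_r$ is within $2\tau^\theta$ of a centre.

Aggregate the centred forecasters with $\Lambda=nm^{-1/\gamma}I$ by exponential weights. By (10) and (8),
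$$R_n(f)\le4nm^{-1/\gamma}\tau^{2\theta}+Cm\le C(nm^{-2p}+m).$$
Take $m=\lceil n^{1/(1+2p)}\rceil$. $\square$

### F.2 Proof of Theorem 8(ii)

Put $a=1/(2\gamma)>1/2$. Let $\mathcal H=\mathbb Re_0\oplus\bigoplus_m\mathbb R^m$, where $m$ ranges over powers of two and block $m$ has orthonormal basis $(e_{m,i})_{i\le m}$. We use the linear kernel on the set $\mathcal X$ of all vectors
$$m^{1/2-a}e_0,\qquad m^{1/2-a}e_{m,i},\qquad m^{-b}u,\qquad\frac{e_0+m^{-b}u}{\sqrt2},$$
where $u=m^{-1/2}\sum_i\omega_ie_{m,i}$ and $\omega\in\{\pm1\}^m$. All these vectors have norm at most 1.

**Step 1: condition (6).** We may assume $b>0$. If $h$ has components $h_0$ and $h_m$, its sup norm on $\mathcal X$ is at most
$$|h_0|+\sup_m\big(m^{-b}\|h_m\|_2\vee m^{1/2-a}\|h_m\|_\infty\big).$$
For $\epsilon\le1$, we partition the unit ball into cells of diameter at most $2\epsilon$ in each of these seminorms. The logarithms of the numbers of cells add up.

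The coordinate $h_0$ and the Euclidean seminorms contribute at most
$$\log(3/\epsilon)+\sum_{m:\,\epsilon m^b<1}m\log\frac3{\epsilon m^b}\le C\epsilon^{-1/b}.$$

For the remaining seminorms, round $h_m/(\epsilon m^{a-1/2})$ towards zero. This gives an integer vector of squared norm at most $R^2=m(\epsilon m^a)^{-2}$. For all $t,\alpha>0$, the logarithm of the number of such vectors is at most
$$tR^2+m\log\sum_{j\in\mathbb Z}e^{-tj^2}\le tR^2+C_\alpha mt^{-\alpha}.$$
Optimizing over $t$ gives the bound $C_\kappa m(\epsilon m^a)^{-2\kappa}$ for any $\kappa\in(0,1)$. Take $\kappa<\gamma$ when $m\le\epsilon^{-1/a}$, and $\kappa>\gamma$ otherwise. Both sums over $m$ are geometric, and their total is at most $C\epsilon^{-1/a}\le C\epsilon^{-1/b}$. This proves (6) for a suitable $Q$.

**Step 2: the sequence.** Fix a block $m$ and let $q=\lfloor n/(2m+2)\rfloor$. First show each $m^{1/2-a}e_{m,i}$ exactly $q$ times, with independent random signs as labels. Let $\omega_i$ be the sign of the sum of its labels, and let $u$ be the corresponding unit vector.

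Set $v=m^{-b}u$ if $r\le1$, and $v=(e_0+m^{-b}u)/\sqrt2$ if $r>1$. Then show $m^{1/2-a}e_0$ exactly $q$ times, and $v$ in all remaining rounds. On $\mathbb Re_0\oplus\mathbb R^m$,
$$\Sigma=\frac qn\,m^{1-2a}I+\pi\,v\otimes v\qquad\text{with }\pi\ge\tfrac12 .$$
The $m$ nonleading eigenvalues are at most $m^{-2a}$, so (2) holds.

The vector $v$ is an eigenvector with eigenvalue at least $\|v\|^2/2$. Hence $tv\in\mathcal F_r$ for $0\le t\le2^{-r}\|v\|^{2r-2}$. In both cases it follows that, for every $0\le\epsilon\le4^{-r}m^{-p}$, some $f\in\mathcal F_r$ takes the value $\epsilon\omega_i$ at the $i$-th input of the first phase.

**Step 3: the regret.** Let $m$ be the largest power of two for which $\epsilon=(2q)^{-1/2}$ is allowed. Then $m\asymp n^{1/(1+2p)}$. Label the second phase by $f$ itself. By Khintchine's inequality,
$$\mathbb ER_n(f)\ge m\big(2\epsilon\sqrt{q/2}-q\epsilon^2\big)=m/2 .$$

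Finally, suppose $b\ge a-1/2$. For each power of two $m$, every input is within $m^{1/2-a}$ of the $m$-dimensional span of $e_0$ and the blocks smaller than $m$. So $m\sigma_{2m}\le\sum_{j>m}\sigma_j\le m^{1-2a}$ on every sequence, which gives (2). $\square$

## G Proofs of Section 3.5 (Gaussian kernel)

We use two facts from [1, Lemmas 11–13]. The functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. On $[0,1]^d$, the squared distance from $\phi(x)$ to the span of those with $|\alpha|\le M$ is at most $d^{M+1}/(M+1)!\le Ce^{-M}$. Consequently, on every input sequence,
$$J(t):=\#\{j:\sigma_j\ge e^{1-t}\}\le Ct^d\qquad(t\ge1).\tag{13}$$

### G.1 Upper bounds in Theorem 9

By (13), $\varphi(\sigma_j)\le Cj^{-s/d}$. Proposition 1(i) and (7) give $V_n^{\rm kn}\lesssim\rho_n(s/d)$.

For sequential features, put $p=s/(d+1)$, $L=\lceil n^{1/(d+1)}\rceil$ and $\lambda=\rho_n(p)$. Run Spectral-AWV with $\psi(u)=\lambda\chi(u/n)$, where
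$$\chi(\sigma)=L^{2s}e^{1-L}+\sum_{\ell=1}^L\ell^{2s-1}\frac{\sigma e^{1-\ell}}{\sigma+e^{1-\ell}} .$$
This function is operator monotone. Write $\sigma=e^{1-t}$.

For $1\le t\le L$, the terms with $\ell\le t$ have a sum of order $\sigma t^{2s}$. The other terms, including the constant, total at most $2\sum_{\ell\ge t}\ell^{2s}e^{1-\ell}\le C\sigma t^{2s}$. So $\chi(\sigma)\asymp\sigma t^{2s}$ in this range. For $t\ge L$, the constant term gives $\chi(\sigma)\ge\sigma L^{2s}e^{t-L}$.

For $f\in\mathcal F_\varphi$, let $\bar f$ be its component on eigenvalues at least $e^{1-L}$. Then $\langle\bar f,\psi(C_n)\bar f\rangle\le C\lambda$. The vector $S(f-\bar f)$ is orthogonal to $S\bar f$ and has norm at most $\sqrt nL^{-s}$. Thus $R_n(f)\le R_n(\bar f)+2nL^{-s}$.

Substituting $v=ne^{1-t}$ in the definition of $G$ and using (13),
$$\sum_jG(n\sigma_j)=\int_1^\infty\frac{J(t)\,dt}{1+\lambda\chi(\sigma)/(n\sigma)}\le C\int_1^Lt^d\Big(1\wedge\frac n\lambda t^{-2s}\Big)dt+\frac{Cn}\lambda L^{d-2s}.$$
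After the change of variable $j=t^{d+1}$, the last integral is $\lesssim\rho_n(p)$ as in (7). The terms $nL^{-s}$ and $nL^{d-2s}/\lambda$ are at most $C\rho_n(p)$, because $n^{1-p}\le\rho_n(p)$. Theorem 2 gives $V_n^{\rm seq}\lesssim\rho_n(p)$.

### G.2 Lower bounds in Theorem 9

For $M\ge2$, let $\mathcal Z_M=\{\frac1{M+1},\dots,\frac M{M+1}\}^d$.

**Lemma 14.** *There is $\Gamma$ with $M\le\Gamma\le e^{CM\log M}$ such that the following holds. For any values $|c_z|\le1$ and vectors $\|w_z\|\le1$, some $h\in\mathcal H$ with $\|h\|\le\Gamma$ satisfies $h(z)=c_z$ and $\nabla h(z)=w_z$ for all $z\in\mathcal Z_M$.*

*Proof.* Let $\ell_z$ be the tensor-product Lagrange polynomials of the grid, and put
$$h(x)=e^{-\|x\|^2/2}\sum_z\ell_z(x)^2\big(\alpha_z+\langle\beta_z,x-z\rangle\big).$$
Only the term indexed by $z$ affects the value and gradient at $z$. The conditions therefore hold with
$$\alpha_z=e^{\|z\|^2/2}c_z,\qquad\beta_z=e^{\|z\|^2/2}w_z+\alpha_z\big(z-2\nabla\ell_z(z)\big).$$
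These coefficients are $O(M^2)$. The absolute values of the coefficients of $\ell_z$ sum to at most $(2M+2)^{dM}$. Each monomial in the sum has degree at most $2dM$, so its product with the Gaussian factor has norm at most $(2dM)^{dM}$. $\square$

**Known features.** By Lemma 14, the kernel matrix of $\mathcal Z_M$ is $\succeq\Gamma^{-2}I$. Take $m=M^d\le n$ with $m\asymp m_n(s/d)$, and show each grid point at least $\lfloor n/m\rfloor$ times. Then $\sigma_m\ge1/(2m\Gamma^2)$, so $\varphi(\sigma_m)\ge c(M\log M)^{-s}$. Proposition 1(ii) and (9) give $V_n^{\rm kn}\ge c\rho_n(s/d)/\log^sn$.

**Sequential features.** Take $N=M^{d+1}\le n$ with $N\asymp m_n(s/(d+1))$, and put
$$q=\lfloor n/N\rfloor,\qquad\delta=\big(4\sqrt N\,\Gamma\,2^{M/2}\big)^{-1}.$$
The sequence has $N$ blocks of $q$ rounds, with $M$ blocks near each grid point. A block repeats one input, with independent random signs as labels. Let $\xi$ denote the sum of a block's labels divided by $\sqrt q$. Any remaining rounds show a grid point with label 0.

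*Step 1: the inputs near one grid point $z$.* Each new input is chosen orthogonal to the current ridge estimate, in the spirit of the lower bounds for adaptive designs in [13, 12]. This is where $d\ge2$ is needed.

Work in the first two coordinates. Start from $V_0=\delta^22^{-M}I_2$ and $b_0=0$. For $j=1,\dots,M$, choose $u_j\in\mathbb R^2$ with
$$u_j^\top V_{j-1}^{-1}b_{j-1}=0,\qquad u_j^\top V_{j-1}^{-1}u_j=1 .$$
Play a block at $z+u_j$, and set $V_j=V_{j-1}+u_ju_j^\top$ and $b_j=b_{j-1}+\xi_ju_j$. Since $u_ju_j^\top\preceq V_{j-1}$, we have $V_j\preceq2V_{j-1}$ and $\|u_j\|\le\delta$. In particular the inputs stay in the cube.

By construction, $V_j^{-1}b_{j-1}=V_{j-1}^{-1}b_{j-1}$ and $u_j^\top V_j^{-1}u_j=1/2$. So $b_j^\top V_j^{-1}b_j$ increases by exactly $\xi_j^2/2$ at step $j$. For $w_z=V_M^{-1}b_M$ and $\pi_j=\langle w_z,u_j\rangle$, this gives
$$\sum_j\pi_j\xi_j=\sum_j\pi_j^2+\delta^22^{-M}\|w_z\|^2=\frac12\sum_j\xi_j^2 .$$
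Collect all blocks into vectors $\pi,\xi\in\mathbb R^N$, and put $Z=\|\xi\|^2/2$. Then
$$\langle\pi,\xi\rangle=Z,\qquad\|\pi\|^2\le Z,\qquad\|w_z\|\le2^{M/2}\sqrt Z/\delta .$$

*Step 2: one function for all grid points.* Lemma 14 gives $h$ with $h(z)=0$ and $\nabla h(z)=(w_z,0,\dots,0)$ on the grid, and $\|h\|\le\Gamma2^{M/2}\sqrt Z/\delta$. Second derivatives of $h$ in unit directions are bounded by $\sqrt3\|h\|$. Hence
$$|h(z+u_j)-\pi_j|\le\|h\|\delta^2\le\sqrt{Z/N}/4 .$$
Let $\pi'\in\mathbb R^N$ be the vector of values of $h$ on the blocks. Then $\|\pi'-\pi\|\le\sqrt Z/4$, so $\langle\pi',\xi\rangle\ge Z/2$ and $\|\pi'\|^2\le2Z$.

*Step 3: the source condition.* For $\kappa>0$, let $f$ be the projection of $\kappa h/\sqrt{qZ}$ onto $\mathcal H_n$, with $f=0$ if $Z=0$. Since $q\ge n/(2N)$, there is a deterministic $L\in[1,CM\log M]$ such that
$$\langle f,\Sigma f\rangle\le2\kappa^2/n,\qquad\|f\|^2\le e^{2L}\kappa^2/n .$$
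On $(0,1]$ we have $\sigma\log^{2s}(e/\sigma)\le CL^{2s}(\sigma+e^{-2L})$. Therefore $f\in\mathcal F_\varphi$ whenever $\kappa\le c\sqrt n\,(M\log M)^{-s}$.

*Step 4: the regret.* On the $qN$ rounds with random labels, every forecaster has expected loss at least $qN$. The loss of $f$ on these rounds is at most $qN-\kappa\sqrt Z+2\kappa^2$, and $f$ has no loss on the other rounds.

By Khintchine's inequality, $\mathbb E\sqrt Z\ge\mathbb E\|\xi\|_1/\sqrt{2N}\ge\sqrt N/2$. Take $\kappa=(\sqrt N/8)\wedge\big(c\sqrt n(M\log M)^{-s}\big)$. By (9),
$$V_n^{\rm seq}\ \ge\ \frac{\kappa\sqrt N}4\ \ge\ \frac{c}{\log^sn}\,\rho_n\Big(\frac s{d+1}\Big).\qquad\square$$
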